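# Dimension-Free Uncertainty Propagation Through Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC prediction sets under label shift require a confidence bound on the solution of a linear system whose coefficients are estimated. Propagating entrywise intervals through Gaussian elimination gives such a bound, but pays for every entry of the matrix. We show that the true price is one degree of freedom. If a square matrix $\hat A$ has mean $A$ and independent Gaussian columns with arbitrary covariances bounded by the identity, then
$$\mathbb E\,\sigma_{\min}(\hat A)^2\le\sigma_{\min}(A)^2+1$$
in every dimension. More generally, the squared distance from a noisy matrix to the matrices of any given rank is dominated, in increasing convex order, by a chi-square variable whose degrees of freedom equal the codimension. This is sharp, and we prove analogues that need only two moments. The result is a closed-form, finite-sample confidence interval for the output of Gaussian elimination, valid with no assumption on conditioning. We use it to construct PAC prediction sets that assume only label shift. For accurate classifiers with diffuse errors, the leading term of their over-coverage does not depend on the number of classes.

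## 1 Introduction

Many statistical guarantees rest on a linear system that is itself estimated from data. Prediction sets under label shift are an example. A *probably approximately correct (PAC)* prediction set must cover most test labels, with high probability over the calibration data (Vovk, 2012; Park et al., 2020). When class frequencies change and the target data are unlabeled, the new frequencies are found by inverting an estimated confusion matrix (Lipton et al., 2018). A valid guarantee has to account for the error in this inversion.

Si et al. (2024) do so by placing a confidence interval around each coefficient and carrying the intervals through Gaussian elimination. They suggest that such propagation could serve other linear algebraic computations, and they name small calibration sets as a remaining difficulty. This raises a basic question: *how much does rigorous propagation through a linear system have to cost?*

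For a system of order $d$, intervals allow about $d^2$ independent errors to align adversarially. Norm bounds pay for about $d$ degrees of freedom. The delta method pays for only one, but its justification breaks down when $d$ is large or the matrix is nearly singular.

We prove that one degree of freedom is enough in finite samples. The statement that a linear system has a given output says that a certain matrix is singular. We show that independent noise cannot move a matrix far from singularity, although it can move a matrix a long way toward it.

**Contributions.** Our main result is a sharp bound on the distance from a noisy matrix to the matrices of rank at most $r$. It allows each column to have its own unknown covariance and needs no spectral gap (Theorem 3.1). We give versions for non-Gaussian noise (Theorem 3.2). We derive a confidence interval for the output of Gaussian elimination (Theorem 3.4), and PAC prediction sets whose validity needs no invertibility or pivot condition (Theorem 3.5).

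**Example.** Consider a system of order about 1000 with small independent Gaussian errors of equal variance. Suppose the output is equally sensitive to every coefficient, and we want 95% confidence. To first order, the half-widths in standard errors are as follows.

| Method | Half-width | Valid in finite samples |
|---|---|---|
| Entrywise intervals with a union bound | about 5450 | yes |
| Norm bound on the residual | 32.8 | yes |
| Theorem 3.4 | 2.42 | yes |
| Delta method | 1.96 | no |

**Related work.** The closest result concerns the subvector Anderson–Rubin test in instrumental variables regression (Anderson & Rubin, 1949). Guggenberger et al. (2012) show that the codimension gives valid degrees of freedom under weak identification when the noise is homoskedastic. In our terms, all columns then have the same covariance. Guggenberger et al. (2024) extend this to covariances close to a Kronecker product. These arguments reduce to a noise matrix with i.i.d. entries, which is not possible in our setting. In fact, their conclusion, stochastic domination, is false here (Proposition 4.1).

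For label shift, Li et al. (2026) replace the inversion of Si et al. (2024) by constraints and obtain tighter regions for the importance weights. We instead bound the scalar error rate directly. Appendix A discusses further work.

## 2 Problem Formulation

### 2.1 Background on Label Shift

We observe $m$ i.i.d. labeled examples from a source distribution $P$ and, independently, $n$ i.i.d. unlabeled examples from a target distribution $Q$. There are $K\ge2$ labels, with probabilities $p_y$ under $P$ and $q_y$ under $Q$.

**Assumption 2.1** (Label shift). For each $y$, the law of $X$ given $Y=y$ is the same under $P$ and $Q$.

Fix a classifier $g$ and a scoring function $f$. Let $M_{iy}=P(g(X)=i\mid Y=y)$, let $a_y=M_{yy}$, and let $\mu_i=Q(g(X)=i)$. Then $\mu=Mq$.

We consider the prediction sets $\{y:f(x,y)\ge\tau\}$, with $\tau$ in a fixed grid $-\infty=\tau_0<\tau_1<\dots<\tau_{2^J-1}$. Their error on the target is
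$$\theta(\tau)=\sum_yq_y\,\mathrm{err}_y(\tau),\qquad \mathrm{err}_y(\tau)=P(f(X,y)<\tau\mid Y=y),$$
which is nondecreasing in $\tau$. Given $\varepsilon,\delta\in(0,1)$, we want a large threshold $\hat\tau$ with the PAC guarantee
$$\mathbb P[\theta(\hat\tau)\le\varepsilon]\ge1-\delta.\tag{1}$$

### 2.2 Linear Systems with Estimated Coefficients

The error $\theta(\tau)$ is a linear functional of the solution of a linear system. In general, suppose $Cx=b$ with $C$ square, and let $\theta=\ell^\top x$. We allow $C$ to be singular. Define
$$A(t)=\begin{pmatrix}C&b\\ \ell^\top&t\end{pmatrix}.\tag{2}$$
Then $A(\theta)$ is singular, since it annihilates $(x,-1)$. Let $\hat A(t)$ be the same matrix built from estimates $\hat C,\hat b,\hat\ell$. We need to know how far from singular $\hat A(\theta)$ can be.

We study this question for any $A\in\mathbb R^{d_1\times d_2}$ and any rank $0\le r<\min(d_1,d_2)$. Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let
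$$D_r(A)=\min_{\operatorname{rank}Z\le r}|A-Z|^2=\sum_{j>r}\sigma_j(A)^2 .$$

**Assumption 2.2** (Independent noise). We observe $\hat A=A+E$ with $E=\sum_{i=1}^T\xi_iw_i^\top$. The vectors $w_i\in\mathbb R^{d_2}$ are deterministic and satisfy $\sum_iw_iw_i^\top\preceq I$. The vectors $\xi_i\in\mathbb R^{d_1}$ are independent and centered, with covariances $\Sigma_i\preceq I$.

Taking the $w_i$ to be the coordinate vectors $e_i$ gives independent columns. Independent rows follow by transposition, and other noise levels by rescaling. The $\Sigma_i$ may be unknown, different and singular.

## 3 Algorithm

We first bound $D_r(\hat A)$. We then turn the bound into an interval for $\theta$, and finally use the interval to select a threshold.

### 3.1 Distance to Low Rank Under Noise

Let $\chi^2_k(\lambda)$ be a chi-square variable with $k$ degrees of freedom and noncentrality $\lambda$. Its mean is $k+\lambda$.

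**Theorem 3.1** (Gaussian Noise). *Suppose Assumption 2.2 holds with Gaussian $\xi_i$, and let $k=(d_1-r)(d_2-r)$. For every convex nondecreasing $\varphi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\,\varphi\big(D_r(\hat A)\big)\le\mathbb E\,\varphi\big(\chi^2_k(D_r(A))\big).$$
*In particular, if $A$ is square, then $\mathbb E\,\sigma_{\min}(\hat A)^2\le\sigma_{\min}(A)^2+1$.*

For square matrices of order $d$, Weyl's inequality gives an error of order $d$ in place of $1$. So does testing $\hat A$ on a singular vector of $A$.

The proof (Appendix B) bounds the Hessian of $D_r$ along a single column in two ways. The left singular vectors show that it has few positive eigenvalues. The right singular vectors show that these eigenvalues are small on average over the columns. Each bound alone loses a factor of the dimension, but together they give exactly the codimension $k$.

A similar bound holds without Gaussianity. Let $H_T=\sum_{i=1}^T1/i$ and $h=\max_i|w_i|^2$.

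**Theorem 3.2** (General Noise). *Let $k'=(d_1-r+1)(d_2-r)$.*

*(a) Under Assumption 2.2,*
$$\mathbb E\,D_r(\hat A)\le D_r(A)+k'\min\Big\{H_T,\ \big(1+\sqrt{hH_T\log d_2}\big)^2\Big\}.$$

*(b) If the entries of $E$ are independent, centered and in $[-1,1]$, then $\mathbb E\,D_r(\hat A)\le D_r(A)+k'$.*

For the smallest singular value of a square matrix, $k'=2$. If each column is an average of $N$ observations, then $h=1/N$. The minimum in (a) is then close to one once $N\gg\log^2d_2$.

The proof (Appendix C) is itself an elimination argument. When one column is perturbed, the other columns cancel all but $d_1-r+1$ directions of the perturbation.

### 3.2 Gaussian Elimination with One Degree of Freedom

Given estimates $\hat C,\hat b,\hat\ell$ and a radius $s>0$, let $\gamma=\sigma_{\min}(\hat C)$. If $\gamma\le s$, set $I_s=\mathbb R$. Otherwise, solve $\hat C\hat x=\hat b$ and $\hat C^\top\hat u=\hat\ell$ by ordinary Gaussian elimination, and set
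$$I_s=\hat\ell^\top\hat x\ \pm\ \frac{s}{1-s/\gamma}\sqrt{(1+|\hat u|^2)(1+|\hat x|^2)}.\tag{3}$$

**Lemma 3.3** (From Singular Values to Intervals). *If $\sigma_{\min}(\hat A(t))\le s$, then $t\in I_s$.*

**Theorem 3.4** (Confidence Interval for a Linear System). *Suppose $\hat A(\theta)-A(\theta)$ satisfies Assumption 2.2 with Gaussian $\xi_i$. Let $z$ be the $1-\delta/2$ standard normal quantile, and let $s=\sqrt{z^2+2}$. Then, in every dimension and for every $C$,*
$$\mathbb P[\theta\in I_s]\ge1-\delta.$$
*If $\ell$ is known exactly, the factor $1+|\hat u|^2$ in (3) may be replaced by $|\hat u|^2$.*

Both results are proved in Appendix D. When $\ell$ is known and the errors are i.i.d. with unit variance, the delta method has half-width $z|\hat u|\sqrt{1+|\hat x|^2}$. Thus two changes make it valid in finite samples: replace $z^2$ by $z^2+2$, and divide by $1-s/\gamma$.

### 3.3 Overall Algorithm

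For an accurate classifier with diffuse errors, the noisiest entries of the confusion matrix are on the diagonal. We remove this noise by inverse sampling. Write the label shift system as
$$C_{iy}=\frac{M_{iy}}{a_y},\qquad b=\sqrt K\mu,\qquad \ell_y=\frac{\mathrm{err}_y(\tau)}{a_y\sqrt K},\qquad x_y=\sqrt K\,q_ya_y .$$
Then $Cx=b$, $\ell^\top x=\theta(\tau)$, and $C$ has unit diagonal.

A *block* of class $y$ reads fresh source examples with label $y$, up to and including the first that $g$ classifies correctly. A *group* consists of $N$ blocks of every class and $KN$ fresh target examples. Each group gives the following estimates.

- $\hat C_{yy}=1$, and for $i\ne y$, $\hat C_{iy}$ is the average number of predictions $i$ in a block of class $y$.
- $\sqrt K\hat\ell_y$ is the average number of examples with $f(X,y)<\tau$ in a block of class $y$.
- $\hat b/\sqrt K$ is the empirical distribution of the target predictions.

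The noise level is governed by
$$\nu=\max\Big\{\frac{2(1+K\max_{i\ne y}M_{iy})}{\min_ya_y^2},\ K\max_i\mu_i\Big\},\qquad \Lambda=\Big(1+\sqrt{\tfrac{H_{2KN}\log(K+1)}{N}}\Big)^2.\tag{4}$$

**Algorithm 1** (PAC prediction sets from singular values).

1. Compute a Clopper–Pearson interval for each entry of $M$ and $\mu$, with failure probability $\delta/(2K^2+2K)$. Let $\hat\nu$ be the value of $\nu$ at the least favorable endpoints. Set $s=\sqrt{8\Lambda\hat\nu/(KN)}$.
2. Form $S=\lceil8\log(2J/\delta)\rceil$ disjoint groups. If the data run out or $\hat\nu=\infty$, return $\tau_0$.
3. Say that $\tau$ *passes* if the upper endpoint of $I_s$ is at most $\varepsilon$ in more than half of the groups.
4. Set $\mathrm{lo}=0$ and $\mathrm{hi}=2^J$. Repeat $J$ times: let $j=(\mathrm{lo}+\mathrm{hi})/2$, and set $\mathrm{lo}=j$ if $\tau_j$ passes and $\mathrm{hi}=j$ otherwise.
5. Return $\hat\tau=\tau_{\mathrm{lo}}$.

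The entrywise intervals serve only to bound a variance. They are never propagated.

**Theorem 3.5** (PAC Prediction Sets Without Invertibility).

*(a) Under Assumption 2.1, Algorithm 1 satisfies (1) for every $N\ge1$.*

*(b) There is a universal constant $c$ with the following property. Suppose the off-diagonal entries of $M$ are at most $\kappa/K$ and sum to at most $1/5$ in each row and each column. Suppose $p_y\ge1/(BK)$ and $q_y\le B/K$ for all $y$. Let $L=\log(2KJ/\delta)$, and assume $N\ge cL^2$ and $SKN\le\min\{m/(2B),n\}$. Then, with probability at least $1-2\delta$, the output $\hat\tau$ is at least as large as every grid threshold with $\theta(\tau)\le\varepsilon-\Delta$, where*
$$\Delta=c\sqrt{\frac{B\,(B+\kappa+BK^2L/m)}{KN}}.$$

See Appendix E for the proof. For $m=n$, bounded $B$ and $\kappa$, and the largest allowed $N$,
$$\Delta=O\Big(\sqrt{S/m}+K\sqrt{SL}/m\Big).\tag{5}$$
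So the output is contained in the prediction set of an oracle that knows $Q$ and uses the level $\varepsilon-\Delta$.

## 4 Comparisons

### 4.1 Sharpness

The next result, proved in Appendix F, shows that the natural strengthenings of Theorem 3.1 are false.

**Proposition 4.1** (Limits of Theorem 3.1).

1. *For all $d_1,d_2,r$ and every value of $D_r(A)$, the law $\chi_k^2(D_r(A))$ is a limit of laws of $D_r(\hat A)$ with i.i.d. standard Gaussian noise.*
2. *Independence cannot be dropped. There are singular $A$ of order $d+1$ and centered Gaussian $E$ with $\operatorname{Cov}(\operatorname{vec}E)\preceq I$ such that $\sigma_{\min}(\hat A)$ is of order $\sqrt d$.*
3. *The bound is one-sided. Under the assumptions of Theorem 3.1, $\sigma_{\min}(A)-\sigma_{\min}(\hat A)$ can be of order $\sqrt d$.*
4. *Increasing convex order cannot be replaced by stochastic order.*

### 4.2 Consequences & Discussion

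**Entrywise intervals.** To first order, perturbing $C$ by $E$ changes $\theta$ by $-u^\top Ex$, where $u=C^{-\top}\ell$. A method that covers all matrices with $|E_{ij}|\le\rho_{ij}$ therefore has first-order half-width at least $\sum_{ij}|u_i||x_j|\rho_{ij}$, however carefully it propagates. Take off-diagonal confusion probabilities of order $1/K$, and $u,x$ with entries of order $K^{-1/2}$. The sum is then of order at least $K/\sqrt m$, which exceeds the leading term of (5) by a factor of order $K$.

**Other linear algebra.** Theorem 3.1 applies to any quantity defined by a rank condition. Entries of an inverse are covered by (2), and LU pivots by a similar bordered matrix. Each real eigenvalue $\lambda$ of a square matrix $A$ satisfies $\sigma_{\min}(\hat A-\lambda I)^2\le z^2+2$ with probability at least $1-\delta$, even if $A$ is far from normal. The theorem also gives a finite-sample test of $\operatorname{rank}A\le r$.

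**Instrumental variables.** Consider $p$ nuisance regressors and fixed instruments $Z_i\in\mathbb R^{d}$ with $d>p$. Suppose the reduced-form errors are independent Gaussians with covariances $\Omega_i\preceq\Omega$. Take $w_i=(\sum_jZ_jZ_j^\top)^{-1/2}Z_i$, $d_1=p+1$ and $r=p$. Under the null, the subvector Anderson–Rubin statistic normalized by $\Omega$ is then dominated by $\chi^2_{d-p}$ in increasing convex order. This holds for any instrument strength and any heteroskedasticity below $\Omega$.

**Discussion.** Our intervals use an upper bound on the covariances, so they are conservative when most columns are much less noisy than that bound. Under label shift this appears through $\kappa$. If each class is confused with only a few others, then $\kappa$ is of order $K$, and the leading term of (5) becomes $\sqrt{KS/m}$. We have not optimized the constants in Algorithm 1 or evaluated it empirically.

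## 5 Conclusion

Independent Gaussian noise increases the expected squared distance to low rank by at most the codimension, whatever the covariances below a common bound. Rigorous uncertainty propagation through Gaussian elimination therefore costs little more than the delta method at that noise level. Two questions remain open: whether the logarithmic terms in Theorem 3.2(a) can always be removed, and how to exploit sign constraints on the solution.

## A Additional Related Work

**Noisy linear systems.** Testing rank with trailing singular values goes back to Anderson (1951). Dufour (1997) shows that valid intervals must sometimes be unbounded near non-identification, as ours are. Bai et al. (2026) develop asymptotic inference for linear systems with unknown coefficients. Stewart (1990) gives a first-order theory of random perturbations. Smoothed analysis bounds the smallest singular value of a noisy matrix from below (Sankar et al., 2006), whereas we bound it from above.

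**Label shift.** Lipton et al. (2018) and Azizzadenesheli et al. (2019) bound the error of estimated weights in terms of the smallest singular value of the true confusion matrix. Podkopaev & Ramdas (2021) study marginal coverage.

**Techniques.** The interpolation in Appendix B follows the mean comparison principle of Hajek (1985). The proof of Theorem 3.2(b) uses Stein's exchangeable pairs. Inverse sampling, majority voting over groups, and choosing a threshold from an upper confidence bound (Bates et al., 2021) are standard. To our knowledge, the Hessian bound in Lemma B.1 and the elimination step in Lemma C.1 are new.

## B Proof of Theorem 3.1

Write $D=D_r$. Let $\Pi$ and $\Pi'$ be orthogonal projectors on $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, of ranks $d_1-r$ and $d_2-r$. For every matrix $Z$,
$$D(Z)\le|\Pi Z|^2\qquad\text{and}\qquad D(Z)\le|Z\Pi'|^2.\tag{6}$$
Both are equalities at $Z=Y$ if $\Pi$ and $\Pi'$ annihilate $r$ leading left and right singular vectors of $Y$.

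The function $D$ is smooth on the open set $\mathcal O=\{\sigma_r>\sigma_{r+1}\}$, with $\sigma_0=\infty$. The complement of $\mathcal O$ has measure zero, because the discriminant of the smaller Gram matrix vanishes there.

For a function $G$ on matrices, let $\nabla_iG(Y)$ and $\nabla_i^2G(Y)$ be the gradient and Hessian of $\xi\mapsto G(Y+\xi w_i^\top)$ at zero. Define
$$\mathcal LG=\tfrac12\sum_i\operatorname{tr}(\Sigma_i\nabla_i^2G),\qquad \Gamma G=\sum_i(\nabla_iG)^\top\Sigma_i\nabla_iG .$$

**Lemma B.1.** *On $\mathcal O$, we have $\mathcal LD\le k$ and $\Gamma D\le4D$.*

*Proof.* Fix $Y\in\mathcal O$, and choose $\Pi,\Pi'$ giving equality in (6). Both quadratics touch $D$ from above at $Y$. Hence $\nabla D(Y)=2\Pi Y$, and
$$\nabla_i^2D(Y)\preceq2|w_i|^2\,\Pi,\qquad \nabla_i^2D(Y)\preceq2|\Pi'w_i|^2I .$$
By the first inequality, $\nabla_i^2D(Y)$ has at most $d_1-r$ positive eigenvalues. By the second, each is at most $2|\Pi'w_i|^2$. Since $0\preceq\Sigma_i\preceq I$, the trace $\operatorname{tr}(\Sigma_i\nabla_i^2D)$ is at most the sum of these positive eigenvalues. Therefore
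$$\mathcal LD\le(d_1-r)\sum_i|\Pi'w_i|^2\le(d_1-r)\operatorname{tr}\Pi'=k .$$
Finally, $\Gamma D\le4\sum_i|\Pi Yw_i|^2\le4|\Pi Y|^2=4D$. ∎

**Reductions.** Every convex nondecreasing $\varphi$ is an increasing limit of constants plus nonnegative combinations of the functions $(x-a)_+$ with $a\ge0$. So we take $\varphi(x)=(x-a)_+$.

We may also assume that $E$ has a density. Indeed, if $E_0$ is independent of $E$ with i.i.d. standard normal entries, then $\sqrt{1-\eta}\,E+\sqrt\eta\,E_0$ satisfies Assumption 2.2. Letting $\eta\to0$ recovers the general case by dominated convergence.

**The comparison function.** For $t,x\ge0$, let $F(t,x)=\mathbb E\,\varphi(|\sqrt x\,e_1+\sqrt t\,\zeta|^2)$, where $\zeta\sim N(0,I_k)$. This function is continuous, and $0\le F\le x+kt$. For $t>0$, the Poisson representation of the noncentral chi-square law gives
$$F(t,x)=\mathbb E\,c_W,\qquad W\sim\mathrm{Poisson}(x/2t),\qquad c_j=\mathbb E\,\varphi(t\chi^2_{k+2j}).$$
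The increments $c_{j+1}-c_j$ lie in $[0,2t]$, and they are nondecreasing because $\varphi$ is convex. Differentiating the Poisson mixture gives the two bounds below. The heat equation in $\mathbb R^k$ gives the identity.
$$0\le F_x\le1,\qquad 0\le F_{xx}\le\frac1{2t},\qquad F_t=kF_x+2xF_{xx}.\tag{7}$$

**Interpolation.** Let $G_t(Y)=F(1-t,D(Y))$ and $\psi(t)=\mathbb E\,G_t(A+\sqrt tE)$. Then $\psi$ is continuous on $[0,1]$, and the theorem asserts that $\psi(1)\le\psi(0)$.

The Gaussian density $\pi_t$ of $A+\sqrt tE$ satisfies $\partial_t\pi_t=\mathcal L\pi_t$. For $0<t<1$, the bounds (7) justify differentiating under the integral:
$$\psi'(t)=-\int F_t(1-t,D)\,\pi_t+\int G_t\,\mathcal L\pi_t.\tag{8}$$

We claim that $\int G_t\,\mathcal L\pi_t\le\int_{\mathcal O}(\mathcal LG_t)\,\pi_t$. Write $\Delta_ZG(Y)=G(Y+Z)+G(Y-Z)-2G(Y)$. By (6), $\Delta_ZD\le2|Z|^2$ everywhere. Since $\sqrt D$ is 1-Lipschitz and vanishes at zero, $|D(Y\pm Z)-D(Y)|\le|Z|(2|Y|+|Z|)$. Taylor's formula and (7) then give
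$$\Delta_ZG_t(Y)\le|Z|^2\Big(2+\frac{(2|Y|+|Z|)^2}{2(1-t)}\Big).$$
For a fixed direction $Z$ and $0<\eta\le1$, this bounds $\eta^{-2}\Delta_{\eta Z}G_t$ from above by a single $\pi_t$-integrable function. Dominated convergence, a change of variables and the reverse Fatou lemma give
$$\int G_t\,\partial_Z^2\pi_t=\lim_{\eta\to0}\int G_t\frac{\Delta_{\eta Z}\pi_t}{\eta^2}=\lim_{\eta\to0}\int\frac{\Delta_{\eta Z}G_t}{\eta^2}\,\pi_t\le\int_{\mathcal O}(\partial_Z^2G_t)\,\pi_t .$$
Diagonalizing each $\Sigma_i$ writes $\mathcal L$ as a finite sum of operators $\frac12\partial_Z^2$. This proves the claim.

On $\mathcal O$, the chain rule, Lemma B.1 and (7) yield
$$\mathcal LG_t=F_x\,\mathcal LD+\tfrac12F_{xx}\,\Gamma D\le kF_x+2DF_{xx}=F_t(1-t,D).$$
By (8), $\psi'\le0$. The last statement of the theorem is the case $\varphi(x)=x$ and $r=d_1-1=d_2-1$. ∎

## C Proof of Theorem 3.2

For a matrix $Y$, let $V\in\mathbb R^{d_2\times(d_2-r)}$ have as columns the right singular vectors other than the first $r$. Then $D_r(Y)=|YV|^2$.

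**Lemma C.1** (Elimination Step). *For every $Y$ and $w$, there is an orthogonal projector $\Pi$ of rank at most $d_1-r+1$ such that, for all $\xi$,*
$$D_r(Y+\xi w^\top)\le D_r(Y)+2\,\xi^\top YVV^\top w+|\Pi\xi|^2\,|V^\top w|^2.$$

*Proof.* If $\operatorname{rank}Y<r$, both sides vanish with $\Pi=0$.

Otherwise, let $\mathcal S$ be the space of vectors orthogonal to $w$ and to the columns of $V$. It has dimension at least $r-1$, and $Y$ is injective on it. Let $\Pi$ project onto $(Y\mathcal S)^\perp$. Its rank is at most $d_1-r+1$. Also $\Pi YV=YV$, since $Y$ maps the leading and trailing right singular spaces to orthogonal subspaces.

The matrix $Z_0=(Y+\xi w^\top)(I-VV^\top)$ has rank at most $r$. Its column space contains $Z_0\mathcal S=Y\mathcal S$, and hence contains $(I-\Pi)\xi$. So
$$Z=Z_0+(I-\Pi)\xi w^\top VV^\top$$
also has rank at most $r$. Moreover, $Y+\xi w^\top-Z=(YV+\Pi\xi w^\top V)V^\top$. Expanding the squared norm gives the claim. ∎

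We choose $V$ and $\Pi$ as measurable functions of $Y$ and $(Y,w)$, respectively.

**Part (a).** Starting from $A$, add the terms $\xi_jw_j^\top$ in a uniformly random order, independent of the noise. When $i$ terms remain, let $W_i$ be the sum of $w_jw_j^\top$ over those terms.

Given the past and the next index $j$, the vector $\xi_j$ is centered and independent of $Y$, $V$ and $\Pi$. By Lemma C.1, the expected increase in $D_r$ is at most $(d_1-r+1)|V^\top w_j|^2$. Averaging over $j$ bounds this by
$$(d_1-r+1)\operatorname{tr}(V^\top W_iV)/i\le k'\|W_i\|/i.$$
Therefore
$$\mathbb E\,D_r(\hat A)\le D_r(A)+k'\sum_{i=1}^T\frac{\mathbb E\|W_i\|}{i}.$$
Since $\|W_i\|\le1$, the sum is at most $H_T$.

For the second bound we use two known facts.

- The expectation of a convex function of a sum of matrices is no larger under sampling without replacement than with replacement. This is Hoeffding's comparison; see Gross & Nesme (2010).
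- For independent positive semidefinite $d_2\times d_2$ matrices of norm at most $h$, with sum $W$, and any $\lambda>0$, we have $\mathbb E\|W\|\le\frac{e^\lambda-1}\lambda\|\mathbb EW\|+\frac{h\log d_2}\lambda$ (Tropp, 2015, Theorem 5.1.1).

Here $\|\mathbb EW_i\|\le i/T$. With $\eta=hH_T\log d_2$ and $0<\lambda\le1$, the sum is thus at most $1+\lambda+\eta/\lambda$. The infimum over such $\lambda$ is at most $(1+\sqrt\eta)^2$.

**Part (b).** Let $\psi(t)=\mathbb E\,D_r(A+tE)$, which is locally Lipschitz. Fix $t>0$, and put $Y=A+tE$ and $R=YVV^\top$. Since $D_r(Y+\eta E)\le|(Y+\eta E)V|^2$, with equality at $\eta=0$, we have
$$\psi'(t)\le2\sum_{ij}\mathbb E[R_{ij}E_{ij}]$$
wherever the derivative exists.

Replace $E_{ij}$ by an independent copy $E'_{ij}$. This leaves $\mathbb E\,D_r(Y)$ unchanged. Let $\Pi_j$ be the projector of Lemma C.1 for $w=e_j$. Applying the lemma with $\xi=t(E'_{ij}-E_{ij})e_i$, and using $\mathbb E[(E'_{ij}-E_{ij})^2\mid E]\le2$, we get
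$$0\le-2t\,\mathbb E[R_{ij}E_{ij}]+2t^2\,\mathbb E\big[|\Pi_je_i|^2|V^\top e_j|^2\big].$$
Summing over $i$ and then $j$ gives $\psi'(t)\le2tk'$. Integrating over $[0,1]$ finishes the proof. ∎

## D Proofs of Lemma 3.3 and Theorem 3.4

For the lemma, we may assume that $\gamma>s$ and $t\ne\hat\theta:=\hat\ell^\top\hat x$. Block elimination gives
$$\hat A(t)^{-1}=\begin{pmatrix}\hat C^{-1}&0\\0&0\end{pmatrix}+\frac1{t-\hat\theta}\begin{pmatrix}-\hat x\\1\end{pmatrix}\begin{pmatrix}-\hat u\\1\end{pmatrix}^{\!\top}.\tag{9}$$
Hence
$$\frac1s\le\|\hat A(t)^{-1}\|\le\frac1\gamma+\frac{\sqrt{(1+|\hat u|^2)(1+|\hat x|^2)}}{|t-\hat\theta|},$$
which rearranges to $t\in I_s$.

For the theorem, let $\phi$ be the standard normal density. Mills' inequality gives $z\phi(z)\le(z^2+1)\delta/2$, so
$$\mathbb E(\chi_1^2-z^2)_+=2z\phi(z)+(1-z^2)\delta\le2\delta.$$
Since $A(\theta)$ is singular, Markov's inequality and Theorem 3.1 imply
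$$\mathbb P\big[\sigma_{\min}(\hat A(\theta))^2>z^2+2\big]\le\tfrac12\,\mathbb E(\chi_1^2-z^2)_+\le\delta.$$
Now apply the lemma.

If $\ell$ is known, the last row has no noise, so the result also applies with $\rho\ell$ in place of $\ell$ for any $\rho>0$. This replaces $1+|\hat u|^2$ by $\rho^{-2}+|\hat u|^2$. The intervals decrease as $\rho\to\infty$, so the guarantee holds for their limit. ∎

## E Proof of Theorem 3.5

If some $p_y$ or $a_y$ is zero, the algorithm returns $\tau_0$, and $\theta(\tau_0)=0$. Assume otherwise.

Generate the data from independent infinite i.i.d. streams, one for each class and one for the target. Define the groups from these streams. They are independent, and they agree with the algorithm's groups unless the data run out.

**The noise in one group.** For a block of class $y$, let $o\in\mathbb R^K$ count the wrong predictions by predicted label. Let $v$ count the examples with $f(X,y)<\tau$. By Wald's identity, $\mathbb Eo_i=M_{iy}/a_y$ for $i\ne y$, and $\mathbb Ev=\mathrm{err}_y(\tau)/a_y$. So the estimates are unbiased.

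The number of wrong predictions is geometric with mean $(1-a_y)/a_y$. Given this number, $o$ is multinomial. Writing $\bar o=\mathbb Eo$, we obtain $\mathbb E\,oo^\top=\operatorname{diag}(\bar o)+2\bar o\bar o^\top$, and hence
$$\|\mathbb E\,oo^\top\|\le\Big(\max_i\bar o_i\Big)\Big(1+\frac{2(1-a_y)}{a_y}\Big)\le\frac{2\max_{i\ne y}M_{iy}}{a_y^2}.$$
Also $\mathbb Ev^2\le2/a_y^2$, since $v$ is at most the block length.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Thus $(o,v/\sqrt K)$ has covariance at most $(\nu/K)I$. For a target example, $\sqrt Ke_{g(X)}$ has covariance at most $\nu I$.

It follows that $\sqrt{KN/\nu}\,(\hat A(t)-A(t))$ satisfies Assumption 2.2 with $T=2KN$ terms. A block of class $y$ has $w_i=e_y/\sqrt N$, and a target example has $w_i=e_{K+1}/\sqrt{KN}$. Since $A(\theta(\tau))$ is singular, Theorem 3.2(a) gives
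$$\mathbb E\,\sigma_{\min}\big(\hat A(\theta(\tau))\big)^2\le\frac{2\Lambda\nu}{KN}.$$

Call a group *good for $\tau$* if this squared singular value is at most $8\Lambda\nu/(KN)$. By Markov's inequality, this has probability at least $3/4$. Let $\mathcal E_\tau$ be the event that more than half of the groups are good for $\tau$. By Hoeffding's inequality, it fails with probability at most $e^{-S/8}\le\delta/(2J)$.

The event $\mathcal E=\{\hat\nu\ge\nu\}$ fails with probability at most $\delta/2$. On $\mathcal E$, Lemma 3.3 shows that every good group has $\theta(\tau)\in I_s$.

**Part (a).** Consider the ideal search in which $\tau$ passes exactly when $\theta(\tau)\le\varepsilon$. It visits $J$ deterministic thresholds. With probability at least $1-\delta$, the event $\mathcal E$ and all $J$ corresponding events $\mathcal E_\tau$ hold. On this event, none of these thresholds with $\theta(\tau)>\varepsilon$ passes in the actual search.

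If the two searches never disagree, the output is valid. Otherwise, at their first disagreement the actual search rejects a threshold with $\theta(\tau)\le\varepsilon$. Its output lies below that threshold, so it is valid by monotonicity.

**Part (b).** Below, $c_1,c_2,\dots$ are universal constants. We have $a_y\ge4/5$, so every row and column sum of $C-I$ is at most $1/4$.

Each row or column sum of $N(\hat C-I)$ is a sum of independent geometric variables. Their means are at most $1/4$ and total at most $N/4$. A geometric variable $W$ with mean $\beta\le1/4$ satisfies $\mathbb E(3/2)^W=(1-\beta/2)^{-1}\le e^{4\beta/7}$. So the sum exceeds $N/2$ with probability at most
$$\exp\big(N/7-\tfrac N2\log\tfrac32\big)\le e^{-N/20}.$$

Note also that $\mu_i\le6B/(5K)$. Since $N\ge cL^2$ with $c$ large, this estimate and binomial Chernoff bounds show that the following hold together with probability at least $1-\delta$.

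- In every group, all row and column sums of $\hat C-I$ are at most $1/2$.
- In every group, every empirical target frequency is at most $3B/K$.
- Every class has at least $3m/(4BK)$ source examples.
- The lower confidence limit for each $a_y$ is at least $1/2$. The upper limits are at most $c_1(\kappa/K+BKL/m)$ for each off-diagonal $M_{iy}$, and at most $c_1B/K$ for each $\mu_i$.

Work on this event. Each group reads at most $3N/2$ examples of each class, so the data do not run out. We have $\|\hat C-I\|\le1/2$, and therefore $\gamma\ge1/2$. Also $|\hat\ell|\le3/2$ for every $\tau$, and $|\hat b|^2\le3B$. It follows that
$$(1+|\hat u|^2)(1+|\hat x|^2)\le130B.$$

Moreover, $\Lambda\le4$ and $\hat\nu\le c_2(B+\kappa+BK^2L/m)$. For $c$ large, this gives $46s\sqrt B\le\Delta$. We may assume $\Delta<1$, so $s\le1/4$. Every interval $I_s$ then has length at most $4s\sqrt{130B}\le\Delta$.

Now consider the ideal search at level $\varepsilon-\Delta$. Except with further probability $\delta$, the event $\mathcal E$ and the $J$ events $\mathcal E_\tau$ on its path hold. Then every threshold on this path with $\theta(\tau)\le\varepsilon-\Delta$ passes. At a first disagreement, if there is one, the actual search moves above the output of the ideal search and stays there. This proves the claim. ∎

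## F Proof of Proposition 4.1

**1.** Let $A=\operatorname{diag}(\rho I_r,A')$ and let $\rho\to\infty$. The projectors $\Pi,\Pi'$ onto the trailing singular spaces of $\hat A$ approach the corresponding coordinate projectors at rate $O(1/\rho)$. Hence
$$D_r(\hat A)=|\Pi\hat A\Pi'|^2\to|A'+E'|^2,$$
where $E'$ is the trailing block of $E$. The limit has law $\chi_k^2(|A'|^2)$, and $|A'|^2=D_r(A)$ for large $\rho$.

In the remaining parts, $\zeta\sim N(0,I_d)$ and the coordinates are indexed by $0,\dots,d$.

**2.** Let $A=\operatorname{diag}(0,\sqrt dI_d)$. Set $E_{0i}=E_{i0}=\zeta_i/\sqrt2$ for $i\ge1$, and let all other entries be zero. The symmetric matrix $\hat A$ has eigenvalues $\sqrt d$ and $\frac12(\sqrt d\pm\sqrt{d+2|\zeta|^2})$. So $\sigma_{\min}(\hat A)/\sqrt d\to(\sqrt3-1)/2$ in probability.

**3.** Let $A=\sqrt dI_{d+1}$, and add $(0,\zeta)$ to column $0$. The test vector $(1,-\zeta/\sqrt d)$ gives
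$$\sigma_{\min}(\hat A)\le\sqrt d\,(1+|\zeta|^2/d)^{-1/2},$$
which is asymptotic to $\sqrt{d/2}$.

**4.** Fix $\alpha\in(0,1)$, and put $\beta=\sqrt{1-\alpha^2}$ and $\rho=(1+\alpha^2)^{-1/2}$. Let $A=\operatorname{diag}(0,\alpha^3\sqrt dI_d)$. For $i=1,\dots,d$, take
$$\xi_i=\zeta_i(\alpha e_0+\beta e_i),\qquad w_i=\rho\,(e_0/\sqrt d+\alpha e_i).$$
The Gram matrix of the $w_i$ has norm one, so Assumption 2.2 holds.

Apply (9) with coordinate $0$ as the border, and let $d\to\infty$. In probability, $\|\hat C^{-1}\|\to0$, $|\hat x|\to0$ and $|\hat u|\to\rho/\alpha$. The Schur complement converges in law to $\rho\alpha Z-\rho^2\beta/\alpha$, where $Z\sim N(0,1)$. Thus $\sigma_{\min}(\hat A)$ converges in law to
$$\frac{|\rho\alpha Z-\rho^2\beta/\alpha|}{\sqrt{1+\rho^2/\alpha^2}},$$
which tends to $1$ as $\alpha\to0$. Although $A$ is singular, $\mathbb P[\sigma_{\min}(\hat A)^2>1/2]$ can therefore be arbitrarily close to one. In contrast, $\mathbb P[\chi_1^2>1/2]<1/2$. ∎
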